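# When is federated learning worse than learning alone? Entity resolution along chains, stars and trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the owner of a labelled dataset joins it with the features of $k$ other data providers and minimises a loss on the joined table. The join is computed by entity resolution, whose mistakes are independent of the features and labels. Can the resulting model be worse than the one the owner would have trained alone?

We show that the answer depends on who is matched against whom. If the providers are matched in a chain, the model is never worse. This holds for every $k$, all error rates, every loss, and every model class closed under fixing inputs. For any other tree we find the exact worst-case ratio of the two losses, and we characterise all error distributions for which this ratio is one. Logistic regression can be harmed as soon as two imperfect links lie on different branches. On a star with links of accuracy $s$, its worst-case ratio is exactly $s^{-(k-1)}$. Its Taylor approximation, used in encrypted training, is much harder to harm: it is safe at all error rates on a star if and only if $k\le 11$, and on every tree with at most seven leaves. We classify all trees on which it is safe.

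## 1 Introduction

Organisations that hold different features of the same people must match their records before they can learn together, and some matches will be wrong. Hardy et al. (2017) built a private two-provider system for this task and bounded the distance between its classifier and the one that perfect matching would give. They concluded that federation pays when mistakes are limited in number and magnitude.

A label holder deciding whether to take part cannot choose perfect matching. Its alternative is to train on its own features. Moreover, a private protocol hides the matches, so the label holder may not know the error rate. We therefore ask when federation is *safe*, meaning that it is at least as good as learning alone on every data distribution.

With three or more providers there is a design choice. In a *star*, everyone is matched against the label holder. In a *chain*, provider $j$ is matched against provider $j-1$. Take eleven links, each right 90% of the time. Both designs produce 31% of flawless rows. In the star every provider is correctly aligned in 90% of the rows, while in the chain this rate decays to 31%. Yet the chain is safe, and the star can multiply the loss of logistic regression by 2.86.

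**Contributions** — We call the worst-case ratio between the federated loss and the solo loss the *harm factor*.

- For arbitrary learners, we determine the harm factor of every distribution of data-independent errors, and describe the safe distributions (Theorem 1). On a tree, the factor is
$$\frac{\Pr[\text{the least reliable provider is correctly aligned}]}{\Pr[\text{all providers are correctly aligned}]}$$
(Theorem 2). It equals one exactly when all imperfect links lie on one path from the label holder.
- For the two losses considered by Hardy et al., we obtain very different answers.
  - Logistic regression is unsafe on every tree on which some learner is unsafe, however small the error rates. On stars it attains the general harm factor (Theorem 3).
  - The Taylor loss is safe if and only if an explicit matrix is positive semi-definite (Theorem 4). This gives a complete classification of trees (Theorem 5).
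- We transfer the general guarantee to finite samples (Theorem 6). We also show that mistakes made *within classes* can be harmful with only two providers, although data-independent mistakes cannot (Theorem 7).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 treats arbitrary learners, and Section 5 the logistic and Taylor losses. Section 6 covers finite samples and class-dependent mistakes, and Section 7 concludes. All proofs are in the Appendix.

## 2 Related work

The closest results are those of Hardy et al. (2017) and their extensions to other losses by Nock et al. (2018, 2021). They give conditions under which the learned classifier converges to the ideal one. Their permutations may depend on the data, which ours may not. On the other hand, the conditions of the 2017 and 2018 papers allow only $O(\sqrt n)$ mistakes of constant magnitude among $n$ rows. We allow any constant error rates.

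Statisticians have long corrected regression estimates for linkage errors; see Lahiri and Larsen (2005) and the survey of Kamat and Gutman (2024). Our independence assumption is known there as *linkage completely at random*. Kim and Chambers (2012) treat more than two files, and moment calculations like those at the start of Appendix IV are standard in that literature. These corrections use information about the errors, as do the corrected losses of van Rooyen and Williamson (2015). Patrini et al. (2016) and Chen et al. (2026) design learners that avoid committing to a matching. We study the unmodified learner.

| | Providers | Learner uses error rates | Compared with |
|---|---|---|---|
| Hardy et al. (2017), Nock et al. (2018) | two | no | perfect linkage |
| Lahiri and Larsen (2005) | two | yes | true parameter |
| Kim and Chambers (2012) | several | yes | true parameter |
| This paper | any number | no | learning alone |

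Wrong links resemble dropout. For mean-preserving noise and convex losses of linear models, Jensen's inequality bounds the clean loss by the noisy loss (Wager et al., 2013; Helmbold and Long, 2015). That argument does not apply here, because a wrong link does not preserve a record's value on average. Our Theorem 1 is instead an instance of the classical connection between maximum principles and geometric sums of Markov kernels (see Choquet and Deny, 1956). The recursion in Theorem 5 is modelled on the series–parallel reduction of electrical networks.

Safety for two providers is elementary and may be folklore. We know of no earlier result on how safety depends on the arrangement of the links.

## 3 Linkage model and learners

**Linked rows** — The providers are $V=\{0,\dots,k\}$, with $k\ge1$. An entity is a draw $(x_0,\dots,x_k,y)$ from a distribution $\mathcal D$ on a product space. Provider $j$ stores $x_j$, and provider $0$ also stores $y$.

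Given $n$ independent entities, entity resolution returns permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_k$. Row $i$ of the joined table contains provider $j$'s record of entity $\pi_j(i)$. Except in Theorem 7, **the permutations are independent of the features and labels**. This holds when they are computed from identifiers that are themselves independent of the features and labels.

The *pattern* of row $i$ is the partition $\Pi$ of $V$ in which $j$ and $l$ share a block when $\pi_j(i)=\pi_l(i)$. A flawless row has the one-block pattern $\top$. A row with pattern $\Pi$ has law $\mathcal D_\Pi$, the product of the marginals of $\mathcal D$ on the blocks of $\Pi$.

**Definition 1.** A *linkage* is a probability distribution $w$ on patterns with $w_\top:=w(\top)>0$. We write $\mathcal D_w=\sum_\Pi w(\Pi)\mathcal D_\Pi$.

**Tree linkages** — Fix a tree on $V$ rooted at $0$, and match each provider $j\ne0$ against its parent. This *link* $j$ is right with probability $s_j\in(0,1]$, independently of the others. It is *imperfect* if $q_j:=1-s_j$ is positive. The pattern consists of the components left after deleting the wrong links. Theorem 6 shows that independent random matchings produce this law for large $n$.

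Provider $j$ is correctly aligned with the label with probability $p_j$, the product of the accuracies on the path from $0$ to $j$. Also $w_\top=\prod_j s_j$.

**Learners** — To *freeze* provider $j\ge1$ in a model $f$ is to replace its input $x_j$ by a constant.

**Definition 2.** A *learner* consists of a non-negative loss $\ell$ and a class $\mathcal F$ of models that is closed under freezing.

Affine models, decision trees of bounded depth, and feed-forward networks with biases all qualify. The loss need not be convex and may be the 0/1 loss. We assume measurability throughout.

Let $L_w(f)=\mathbb E_{\mathcal D_w}\ell(f(x),y)$ be the linked loss and $L_w^*$ its infimum over $\mathcal F$. As in Hardy et al., a model is judged by its loss $L(f)=\mathbb E_{\mathcal D}\ell(f(x),y)$ on correctly linked data. Let $L_{\rm solo}$, assumed finite, be the infimum of $L$ over the models that depend on $x_0$ only. The losses $L$ and $L_w$ agree on these models, so
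$$L_w^*\le L_{\rm solo}.$$

**Definition 3.** The *harm factor* $H(w)$ is the least $H\ge1$ such that
$$L(f)\le H\cdot L_{\rm solo}$$
for every learner, every $\mathcal D$, and every minimiser $f$ of $L_w$. The linkage is *safe* if $H(w)=1$.

We define $H_{\log}$ and $H_{\rm Tay}$ in the same way, restricting to affine models, labels $\pm1$, and square-integrable features. The losses are, respectively, the logistic loss and the Taylor loss:
$$\log(1+e^{-yf}),\qquad \log2-\tfrac12yf+\tfrac18f^2=\tfrac18(f-2y)^2+\log2-\tfrac12 .$$

## 4 Theoretical assessment of arbitrary learners

### 4.1 The harm factor of a linkage

A *redraw* $r=(J,\rho)$ consists of a non-empty set $J\subseteq V\setminus\{0\}$ and a partition $\rho$ of $J$. It acts on a pattern by removing the members of $J$ from their blocks and adding the blocks of $\rho$. In other words, it gives the providers in $J$ fresh entities. Let $rw$ be the law of $r(\Pi)$ for $\Pi\sim w$, and put
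$$\kappa(w)=\max\Big\{\sum_r\nu_r\ :\ \nu\ge0,\ \ \sum_r\nu_r\,rw\le w\ \text{ pointwise}\Big\}.\tag{1}$$

**Definition 4.** A *cascade* is the law of the pattern produced as follows. Start from $\top$. At each step, stop with a fixed positive probability; otherwise apply a redraw sampled independently from a fixed distribution.

**Theorem 1.** *For every linkage,*
$$H(w)=\frac{1-\kappa(w)}{w_\top},$$
*and $w$ is safe if and only if it is a cascade. Moreover, for every learner, every $\mathcal D$ and every $f\in\mathcal F$,*
$$L(f)\le H(w)\,L_w^*+\frac{L_w(f)-L_w^*}{w_\top}.\tag{2}$$

(Proof in Appendix I.) Under a cascade, every minimiser satisfies $L(f)\le L_w(f)\le L_{\rm solo}$. The linked loss, which the providers can estimate without any true match, is then an upper bound on the true loss.

### 4.2 Chains, stars and trees

On a tree, the linear program (1) has a closed-form value.

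**Theorem 2.** *For every tree linkage,*
$$H(w)=\frac{\min_jp_j}{\prod_js_j}.$$
*Hence $w$ is safe if and only if all its imperfect links lie on one path starting at the root.*

*On the chain $0,1,\dots,k$, let $m_j$ be the infimum of $L_w$ over the models that depend on $x_0,\dots,x_j$ only. Then every minimiser $f$ of $L_w$ satisfies*
$$L_{\rm solo}-L(f)\ \ge\ \sum_{j=1}^k\frac{m_{j-1}-m_j}{p_j}.\tag{3}$$

(Proof in Appendix II.) The links on the least reliable path cost nothing, and every other link multiplies the harm factor by $1/s_j$. Inequality (3) says that along a chain, the improvement provider $j$ appears to bring can be multiplied by $1/p_j$, and the sum still bounds the true improvement from below.

Branching is harmful because of double counting. Two providers on different branches may carry the same signal. Each is sometimes right when the other is wrong, so training can give both nearly full weight. On correct data the signal is then counted twice. In a chain, a provider is never right when an earlier one is wrong.

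## 5 Logistic regression and the Taylor loss

### 5.1 Logistic regression

The lower bound in Theorem 1 uses a model class built for the purpose. Ordinary logistic regression already fails on the same trees.

**Theorem 3.** *Suppose that $d\ge2$ link-disjoint paths descend from some provider of a tree linkage, and that the products of the accuracies along them are $t_1\le\dots\le t_d<1$. Then*
$$H_{\log}(w)\ge\frac1{t_2\cdots t_d}.$$
*Consequently, on trees, $H_{\log}(w)=1$ if and only if $H(w)=1$. If at most one provider has several children, then $H_{\log}(w)=H(w)$. In particular, $H_{\log}(w)=s^{-(k-1)}$ on a star with accuracy $s$.*

(Proof in Appendix III.) The bad distributions consist of an easy majority and a few rare types that carry nearly all the loss.

This harm cannot be avoided by a cleverer rule that sees only the law of the rows and still minimises the loss when linkage is perfect. Indeed, $\mathcal D_w$ could itself be the law of perfectly linked data, so such a rule must minimise $L_w$.

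### 5.2 A matrix criterion for the Taylor loss

For a general linkage, let $R_{jl}$ be the probability that $j$ and $l$ share a block, and let $p_j=R_{0j}$. Define the $(k+1)\times(k+1)$ matrix
$$K_{jl}=R_{jl}\Big(\frac1{p_j}+\frac1{p_l}\Big)-1 .$$

**Theorem 4.** *$H_{\rm Tay}(w)=1$ if and only if $K$ is positive semi-definite.*

(Proof in Appendix IV.) The criterion involves neither the number of features nor their covariance.

### 5.3 Trees that are safe for the Taylor loss

For $s\in(0,1]$ and $c\ge0$, put
$$\psi_s(c)=\frac{s(1-s)}{2(1+s)}+\frac{s(1+s)^2\,c}{4-2(1-s^2)c},$$
with $\psi_s(c)=\infty$ if $c=\infty$ or the last denominator is not positive. Define the *load* of each provider, from the leaves upward, by
$$c_u=\sum_{j\text{ child of }u}\psi_{s_j}(c_j).$$

A *leaf* is a provider without children. Its *leg* consists of the links below which it is the only leaf. Finally, set $g_0=0$ and $g_{i+1}=\max_s\psi_s(g_i)$. We will see that
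$$g_1=\tfrac32-\sqrt2\approx0.0858,\qquad g_i\ \nearrow\ g_\infty=1-\tfrac{\sqrt3}2\approx0.1340 .$$

**Theorem 5.**

1. *A tree linkage has $H_{\rm Tay}(w)=1$ if and only if $c_0\le1$.*
2. *A rooted tree has $H_{\rm Tay}=1$ for all accuracies if and only if*
$$\sum_{\text{leaves }j}g_{\,\text{length of the leg of }j}\ \le\ 1.\tag{4}$$
3. *Let $E=\sum_jq_j$ be the expected number of wrong links in a row. Then $H_{\rm Tay}(w)\le4+2E$ on every tree. If $E\le4$ then $H_{\rm Tay}(w)=1$, and this threshold $4$ is best possible.*

(Proof in Appendix V.) Since $7g_\infty<1<8g_\infty$ and $11g_1<1<12g_1$, we obtain the following picture of safety at all error rates.

| Number of leaves | All learners, and logistic regression | Taylor loss |
|---|---|---|
| 1 (a chain) | safe | safe |
| 2 to 7 | unsafe | safe |
| 8 to 11 | unsafe | decided by (4): stars are safe, long enough legs are not |
| 12 or more | unsafe | unsafe |

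Hardy et al. adopted the Taylor loss because of the limits of additively homomorphic encryption. It also protects against linkage errors. On a star with forty links of accuracy $0.9$, it has harm factor $1$, while logistic regression has harm factor above $60$. Here each loss is compared with its own solo optimum.

## 6 Generalisation, and mistakes within classes

### 6.1 Finite samples

Let $\hat w$ be the empirical distribution of the patterns of the $n$ rows, and let $d_{\rm TV}$ denote total variation distance.

**Theorem 6.** *Suppose the loss lies in $[0,1]$, and that for every $t$ and any $t$ labelled points,*
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\le t}\varepsilon_i\,\ell(f(x^{(i)}),y^{(i)})\Big|\le C\sqrt t,$$
*where the $\varepsilon_i$ are independent uniform signs. With probability at least $1-\delta$, every empirical minimiser $\hat f$ on the joined table satisfies, for every linkage $w$,*
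$$L(\hat f)\le H(w)L_{\rm solo}+\frac2{w_\top}\left(\frac{(k+1)\big(2C+\sqrt{\log(1/\delta)/2}\big)}{\sqrt n}+d_{\rm TV}(\hat w,w)\right).$$
*Suppose further that $\pi_j=\sigma_j\circ\pi_{\mathrm{parent}(j)}$ along a tree. Let the $\sigma_j$ be independent random permutations with $s_jn$ fixed points, whose laws are invariant under relabelling the entities. Then the corresponding tree linkage satisfies $\mathbb E\,d_{\rm TV}(\hat w,w)=O_k(n^{-1/2})$.*

(Proof in Appendix VI.) A fixed chain is therefore safe up to a term of order $n^{-1/2}$, even with a linear number of mistakes.

### 6.2 Mistakes within classes

The bounds of Hardy et al. and Nock et al. improve when wrong matches stay within a class. For safety, such mistakes can be worse than data-independent ones.

**Theorem 7.** *Let $k=1$ and $0<s<1$. Suppose that with probability $1-s$, the record of provider $1$ is replaced by that of an independent entity with the same label. There is a distribution, with one feature per provider, on which the minimiser of the linked Taylor loss has $L(f)>L_{\rm solo}$.*

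(Proof in Appendix VII.) By Theorem 2, this cannot happen when the replacement ignores the label. Thus the independence assumption cannot simply be dropped.

## 7 Conclusion

When linkage errors are independent of the data, a label holder can ensure that federation does not hurt, without knowing the error rates, by having the providers matched in a chain. No other tree gives this guarantee for logistic regression. For the Taylor loss, the trees that give it are exactly those satisfying (4).

These are worst-case comparisons with learning alone. A chain aligns distant providers less often, so on a given dataset a star may yield the better model. We have not determined the exact value of $H_{\log}$ on trees with several branching providers, or of $H_{\rm Tay}$ when it exceeds one.

## References

- A. Chen, C. Gentile, H. Kaplan and T. Koren. Supervised learning with hidden correspondences. arXiv:2612.02241, 2026.
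- G. Choquet and J. Deny. Modèles finis en théorie du potentiel. *Journal d'Analyse Mathématique*, 1956.
- S. Hardy, W. Henecka, H. Ivey-Law, R. Nock, G. Patrini, G. Smith and B. Thorne. Private federated learning on vertically partitioned data via entity resolution and additively homomorphic encryption. arXiv:1711.10677, 2017.
- D. P. Helmbold and P. M. Long. On the inductive bias of dropout. *JMLR*, 2015.
- G. Kamat and R. Gutman. Analysis of linked files: a missing data perspective. arXiv:2406.14717, 2024.
- G. Kim and R. Chambers. Regression analysis under probabilistic multi-linkage. *Statistica Neerlandica*, 2012.
- P. Lahiri and M. D. Larsen. Regression analysis with linked data. *JASA*, 2005.
- R. Nock, S. Hardy, W. Henecka, H. Ivey-Law, G. Patrini, G. Smith and B. Thorne. Entity resolution and federated learning get a federated resolution. arXiv:1803.04035, 2018.
- R. Nock, S. Hardy, W. Henecka, H. Ivey-Law, J. Nabaglo, G. Patrini, G. Smith and B. Thorne. The impact of record linkage on learning from feature partitioned data. *ICML*, 2021.
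- G. Patrini, R. Nock, S. Hardy and T. Caetano. Fast learning from distributed datasets without entity matching. *IJCAI*, 2016.
- B. van Rooyen and R. C. Williamson. Learning in the presence of corruption. arXiv:1504.00091, 2015.
- S. Wager, S. Wang and P. Liang. Dropout training as adaptive regularization. *NIPS*, 2013.

# Appendix

Sections I to VII prove Theorems 1 to 7 in order. Auxiliary lemmas carry letters. For a function $a$ on patterns we write $\langle w,a\rangle=\sum_\Pi w(\Pi)a(\Pi)$, and $z_+=\max(z,0)$.

## I Proof of Theorem 1

**Lemma A.** *For a redraw $r=(J,\rho)$ and $f\in\mathcal F$, the loss $L_{rw}(f)$ is an average of values $L_w(f')$, over models $f'\in\mathcal F$ that do not depend on $x_J$. In particular, $L_{rw}(f)\ge L_w^*$.*

*Proof.* To sample from $\mathcal D_{rw}$, sample from $\mathcal D_w$ and overwrite $x_J$ with an independent draw from the product of the marginals on the blocks of $\rho$. Conditioning on this draw freezes the providers in $J$. ∎

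**Upper bound.** Let $\nu$ attain $\kappa=\kappa(w)$ in (1). No redraw produces $\top$, so
$$w\ \ge\ w_\top\delta_\top+\sum_r\nu_r\,rw.\tag{5}$$
Comparing masses gives $\kappa\le1-w_\top$. Since the loss is non-negative, (5) and Lemma A give
$$L_w(f)\ge w_\top L(f)+\kappa L_w^*.$$
This is (2) with $(1-\kappa)/w_\top$ in place of $H(w)$. As $L^*_w\le L_{\rm solo}$, it follows that $H(w)\le(1-\kappa)/w_\top$.

**Lower bound.** By linear programming duality, there is $a\ge0$ with $\langle w,a\rangle=\kappa$ and $\langle rw,a\rangle\ge1$ for every $r$. These inequalities do not involve $a(\top)$, so optimality forces $a(\top)=0$. For $0<\epsilon<1$, reset
$$a(\top)=(1-\epsilon)(1-\kappa)/w_\top .$$
Now $\langle w,a\rangle<1\le\langle rw,a\rangle$ for every $r$.

Let all providers hold the same uniform number in $[0,1]$, let $y=0$, and use the absolute loss. Put $f(x)=a(\Pi(x))$, where $\Pi(x)$ groups the equal coordinates of $x$. Let $\mathcal F$ consist of $f$, all models obtained from it by freezing, and the constant $1$.

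Under $\mathcal D_\Pi$ we have $\Pi(x)=\Pi$ almost surely, so $L_w(f)=\langle w,a\rangle<1$. If $x_J$ is frozen to constants with equality pattern $\rho$, these almost surely differ from the other coordinates. The linked loss is then $\langle(J,\rho)w,a\rangle\ge1$. Hence $f$ is the unique minimiser. Finally, $L(f)=a(\top)$ and $L_{\rm solo}\le1$. Letting $\epsilon\to0$ proves the formula for $H(w)$.

**Cascades.** We have $H(w)=1$ if and only if $\kappa=1-w_\top$, that is, if and only if (5) is an equality for some $\nu\ge0$. Iterating this equality gives
$$w=w_\top\sum_{t\ge0}\Big(\sum_r\nu_rr\Big)^t\delta_\top,$$
which is a cascade. Conversely, a cascade has this form, because its stopping probability equals its mass at $\top$. The series satisfies (5) with equality. ∎

## II Proof of Theorem 2

Let $p=\min_jp_j$. By Theorem 1, we must show that $\kappa(w)=1-p$.

**The bound $\kappa\ge1-p$.** Take the path from the root to a provider attaining $p$. For a link $j$ on this path, let $\mathcal E_j$ be the event that it is the last wrong link of the path. These events are disjoint and have total probability $1-p$.

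Let $J$ be the subtree rooted at $j$. The restriction of the pattern to $V\setminus J$ depends only on the links inside $V\setminus J$. It is therefore independent of link $j$ and the links inside $J$, which determine $\mathcal E_j$ and the restriction $\rho$ to $J$. On $\mathcal E_j$, no block meets both $J$ and its complement. So the law of the pattern given $\mathcal E_j$ is a mixture of the laws $(J,\rho)w$. This gives a feasible point of (1) of value $1-p$.

**The bound $\kappa\le1-p$.** It suffices to find $a\ge0$ with $\langle w,a\rangle=1-p$ and $\langle rw,a\rangle\ge1$ for every $r$.

Let $S$ be the block of $0$ under $w$. For a subtree $T$ containing $0$, let $\partial T$ be the set of providers outside $T$ whose parent is in $T$. Then
$$\Pr[S=T]=\prod_{j\in T\setminus\{0\}}s_j\prod_{j\in\partial T}q_j.\tag{6}$$
Call a set $T$ *admissible* if $\Pr[S=T]>0$.

Let $U$ be uniform on $(0,1)$ and put $S^*=\{j:p_j>U\}$. This is the monotone coupling with the same marginals as $S$. The set $S^*$ is a subtree containing $0$. It is admissible, because $j\in\partial S^*$ implies $p_j<p_{\mathrm{parent}(j)}$. For a pattern $\Pi$ whose block of $0$ is $T$, define
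$$a(\Pi)=\begin{cases}0&T=V,\\ \Pr[S^*=T]/\Pr[S=T]&T\ne V\text{ admissible},\\ 1/w_\top&T\text{ not admissible.}\end{cases}$$
Then $\langle w,a\rangle=\Pr[S^*\neq V]=1-p$.

Fix $r=(J,\rho)$. Under $rw$, the block of $0$ is $S\setminus J$. If $V\setminus J$ is not admissible, the event $S=V$ alone gives $\langle rw,a\rangle\ge1$.

Otherwise, apply (6) within the subtree $V\setminus J$. For admissible $T$ disjoint from $J$, this gives
$$\Pr[S\setminus J=T]=\Pr[S=T]\prod_{l\in\partial T\cap J}q_l^{-1}.$$
Therefore
$$\langle rw,a\rangle\ge\mathbb E\Big[\mathbf 1\{S^*\cap J=\emptyset\}\prod_{l\in\partial S^*\cap J}q_l^{-1}\Big].$$
Choose $j\in\partial(V\setminus J)$ with the largest $p_j$, and let $u$ be its parent. Every member of $J$ lies in the subtree of a member of $\partial(V\setminus J)$. So the indicator equals one exactly when $U\ge p_j$. The product is always at least $1$, and it is at least $1/q_j$ when $p_j\le U<p_u$. Hence
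$$\langle rw,a\rangle\ge\frac{p_u-p_j}{q_j}+1-p_u=1.$$

This proves the formula. It equals one exactly when some path from the root contains every imperfect link.

**Inequality (3).** On the chain, $\Pr[\mathcal E_j]=p_k/p_j-p_k/p_{j-1}$. By Lemma A, the loss given $\mathcal E_j$ is at least $m_{j-1}$. A minimiser thus satisfies
$$m_k\ge p_kL(f)+\sum_{j=1}^k\Big(\frac{p_k}{p_j}-\frac{p_k}{p_{j-1}}\Big)m_{j-1}.$$
Dividing by $p_k$ and regrouping gives $L(f)\le m_0-\sum_j(m_{j-1}-m_j)/p_j$, and $m_0=L_{\rm solo}$. ∎

## III Proof of Theorem 3

We solve a piecewise linear problem and then realise it as a limit of logistic regressions. Fix $0<\epsilon<1$ and put
$$A=\frac{(1-\epsilon)t_1}{\prod_jt_j},\qquad B=\frac{1-t_1}{\prod_j(1-t_j)},\qquad\phi=1-\epsilon t_1 .$$
Let $\xi_1,\dots,\xi_d$ be independent Bernoulli variables with means $t_j$. For $\theta=(c,\alpha,\beta)\in\mathbb R\times\mathbb R\times\mathbb R^d$, define
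$$\Phi(\theta)=(c-\alpha)_++A\,\mathbb E\Big(\sum_j\xi_j\beta_j-(d-1)\alpha\Big)_++B\,\mathbb E\Big(\alpha-\sum_j\xi_j\beta_j\Big)_+ .$$
Let $\Delta=\sum_j(\alpha-\beta_j)_+$, so that
$$\sum_j\beta_j-(d-1)\alpha\ \ge\ \alpha-\Delta.\tag{7}$$

**Lemma B.** *$\Phi(1,1,\mathbf 1)=\phi$, and $\Phi(\theta)\ge\phi c+(1-\phi)\big[(c-\alpha)_++\Delta\big]$ for every $\theta$.*

*Proof.* At $(1,1,\mathbf 1)$ only $\xi=\mathbf 1$ and $\xi=\mathbf 0$ contribute, giving $(1-\epsilon)t_1+1-t_1=\phi$.

For the bound, keep only $\xi=\mathbf 1$ in the first expectation. In the second, keep $\xi=\mathbf 0$ and the unit vectors. The $j$th unit vector has weight $(1-t_1)t_j/(1-t_j)\ge t_1$, including the factor $B$. Using (7),
$$\begin{aligned}\Phi(\theta)&\ge(c-\alpha)_++(1-\epsilon)t_1(\alpha-\Delta)+(1-t_1)\alpha+t_1\Delta\\&=(c-\alpha)_++\phi\alpha+(1-\phi)\Delta.\end{aligned}$$
Now use $\alpha\ge c-(c-\alpha)_+$. ∎

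**The distribution.** Let the paths start at provider $u$, which may be $0$. There are $d+2$ scalar features. Provider $0$ holds the first, provider $u$ the second, and the end of each path holds one of the others. Any other provider holds the constant zero.

Let $y$ be a uniform sign and $x=yz$, where $z$ is independent of $y$ and has the following law.

| Type | $z$ | Probability |
|---|---|---|
| common | $(2d,\,0,\,\mathbf 0)$ | $1-\eta(1+A+B)$ |
| I | $(-1,\,1,\,\mathbf 0)$ | $\eta$ |
| II | $(0,\,d-1,\,-\mathbf 1)$ | $\eta A$ |
| III | $(0,\,-1,\,\mathbf 1)$ | $\eta B$ |

Finally, flip the label with probability $\eta^2$. We let $\eta\to0$ with everything else fixed.

The law $\mathcal D_w$ has finite support, and both labels occur at each feature vector in it. So $L_w$ is a coercive function of the vector of scores, and has a minimiser. Also, $\mathcal D_w$ is invariant under $(x,y)\mapsto(-x,-y)$. Hence $L_w$ is even and strictly convex in the intercept, and every minimiser has intercept zero.

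Write the weights as $N\theta$, where $N=\log(1/\eta)/(2d)$. The loss at margin $t$ is $\lambda(t)=\log(1+e^{-t})$, which lies between $(-t)_+$ and $(-t)_++\log2$.

**The linked loss.** Call a row *quiet* if all its entities, except possibly that of provider $0$, are common. Given the pattern and the entity of provider $0$, this has probability $1-O(\eta)$. In a quiet row every wrongly aligned feature is zero.

With probability $p_u$, provider $u$ is correctly aligned, and the ends of the paths are then aligned according to $\xi$. Otherwise $u$ and all the ends are wrongly aligned. Counting only quiet rows with unflipped labels gives, uniformly in $\theta$,
$$L_w(N\theta)\ge(1-O(\eta))\Big[\lambda\big(c\log\tfrac1\eta\big)+\eta N\big(p_u\Phi(\theta)+(1-p_u)c_+\big)\Big].\tag{8}$$

At $\theta=(1,1,\mathbf 1)$ we bound the loss from above.

- Quiet unflipped rows contribute at most $\eta N(p_u\phi+1-p_u)+O(\eta)$.
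- Non-quiet unflipped rows in which provider $0$ has a common entity have probability $O(\eta)$. Their margin is at least $N(2d-(d-1)-d)>0$, so they contribute $O(\eta)$.
- The remaining rows have probability $O(\eta^2)$ and loss $O(N)$.

Therefore
$$L_w^*\le\eta N\big(p_u\phi+1-p_u+o(1)\big).\tag{9}$$

**The true loss.** Let $N\theta$ be a minimiser. By (8) and (9), $\lambda(c\log\frac1\eta)=O(\eta\log\frac1\eta)$, which forces $c\ge1-o(1)$. Combining (8), (9) and Lemma B gives
$$(p_u\phi+1-p_u)\,c+p_u(1-\phi)\big[(c-\alpha)_++\Delta\big]\le p_u\phi+1-p_u+o(1).$$
Thus $(c-\alpha)_++\Delta=o(1)$, and so $\alpha-\Delta\ge1-o(1)$. By (7), type II alone gives
$$L(N\theta)\ge\eta NA\,(1-o(1)).$$
The solo model with weights $N(1,0,\mathbf 0)$ has loss $\eta N+O(\eta)$. Hence $H_{\log}(w)\ge A$, and letting $\epsilon\to0$ proves the bound.

**Consequences.** If $H(w)>1$, there are two imperfect links with neither above the other. Apply the bound to the two paths that descend from their lowest common ancestor and end with these links. This gives $H_{\log}(w)>1$.

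If only one provider has several children, apply the bound to all imperfect paths from that provider to the leaves. The result equals the value in Theorem 2. If there are fewer than two such paths, that value is $1$. Since $1\le H_{\log}\le H$, both consequences follow. ∎

## IV Proof of Theorem 4

Inner products and norms in this section are those of $L^2(\mathcal D)$. Let $f_0$ be the best solo model and $e=2y-f_0$. Then $e$ is a function of $(x_0,y)$ that is orthogonal to all affine functions of $x_0$.

Let $f$ minimise $L_w$. Then $f-f_0$ is the projection of $e$ onto the affine functions in $L^2(\mathcal D_w)$. It has mean zero, so we can write $f-f_0=\sum_{j\in V}z_j$, where $z_j$ is a centred affine function of $x_j$.

**Lemma C.** *$8\,(L_{\rm solo}-L(f))=\sum_{j,l}K_{jl}\langle z_j,z_l\rangle$, and $\sum_{j,l}R_{jl}\langle z_j,z_l\rangle\le\|e\|^2$.*

*Proof.* Records in different blocks are independent, so
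$$\mathbb E_{\mathcal D_w}[z_jz_l]=R_{jl}\langle z_j,z_l\rangle,\qquad\mathbb E_{\mathcal D_w}[ez_j]=p_j\langle e,z_j\rangle .$$
The second claim now says that a projection does not increase the norm. The normal equations give $p_j\langle e,z_j\rangle=\sum_lR_{jl}\langle z_j,z_l\rangle$. Hence
$$8(L_{\rm solo}-L(f))=\|e\|^2-\Big\|e-\sum_jz_j\Big\|^2=\sum_{j,l}\Big(\frac{2R_{jl}}{p_j}-1\Big)\langle z_j,z_l\rangle .$$
Symmetrising in $j$ and $l$ gives the first claim. ∎

If $K\succeq0$, the first sum is the trace of a product of two positive semi-definite matrices. So $L(f)\le L_{\rm solo}$.

Conversely, suppose $v^\top Kv<0$. Since $K_{00}=1$, we may minimise over $v_0$ and assume $(Kv)_0=0$. Row $0$ of $K$ equals row $0$ of $R$, so $(Rv)_0=0$.

Choose $\delta>0$ so small that
$$v^\top Kv+\delta^2\sum_{j\ge1}K_{jj}v_j^2<0.$$
The matrix $R$ is positive semi-definite, being an average of matrices of equivalence relations, and $R_{00}=1$. Hence $G=R+\delta^2\,\mathrm{diag}(0,1,\dots,1)$ is positive definite. Put $b_j=(Gv)_j/p_j$, so that $b_0=0$.

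With independent uniform signs $y,\zeta,\zeta_1,\dots,\zeta_k$, set
$$x_0=\zeta,\qquad x_j=\zeta+\delta\zeta_j+\tau b_jy\quad(j\ge1).$$
Here $f_0=0$. Under $\mathcal D_w$ the features are centred, their Gram matrix is $G+O(\tau^2)$, and $\mathbb E[2yx]=2\tau Gv$. The learned weights are therefore $2\tau v+O(\tau^3)$. By Lemma C,
$$8(L_{\rm solo}-L(f))=4\tau^2\Big(v^\top Kv+\delta^2\sum_{j\ge1}K_{jj}v_j^2\Big)+O(\tau^4),$$
which is negative for small $\tau>0$. ∎

## V Proof of Theorem 5

### V.1 The load criterion

Write $u\preceq j$ if $j$ lies in the subtree rooted at $u$, and $j\wedge l$ for the lowest common ancestor. Then
$$R_{jl}=\frac{p_jp_l}{p_{j\wedge l}^2},\qquad K_{jl}=\frac{p_j+p_l}{p_{j\wedge l}^2}-1,\qquad\frac1{p_{j\wedge l}^2}=1+\sum_{0\ne u\preceq j\wedge l}\frac{1-s_u^2}{p_u^2}.\tag{10}$$
For $v\in\mathbb R^V$, define
$$M_u=\sum_{j\succeq u}\frac{p_j}{p_u}v_j,\qquad W_u=\sum_{j\succeq u}v_j-M_u .$$
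The map $v\mapsto M$ is unitriangular, so the $M_u$ are free variables. Substituting (10) gives
$$v^\top Kv=M_0^2-W_0^2+\sum_{u\ne0}\frac{2(1-s_u^2)}{p_u}M_u(M_u+W_u).$$
The last sum equals $Q_0$, where, with sums over the children $j$ of $u$,
$$Q_u:=\sum_j\frac{2(1-s_j^2)M_j(M_j+W_j)+Q_j}{s_j},\qquad W_u=\sum_j(W_j+q_jM_j).\tag{11}$$
The forms $Q_u$ and $W_u$ involve only the variables strictly below $u$. Thus $K\succeq0$ if and only if $Q_0\ge W_0^2$ identically. By homogeneity, this is equivalent to $\sup(2W_0-Q_0)\le1$. Part 1 follows from Theorem 4 and the next lemma.

**Lemma D.** *$\sup(2W_u-Q_u)=c_u$ for every provider $u$.*

*Proof.* We use induction from the leaves, where both sides vanish. The terms of (11) for different children use disjoint variables, so their suprema add. Consider one child, drop its index, and substitute $M'=M+W/2$. Its term in $2W_u-Q_u$ becomes
$$\Big[2(1-s)M'-\frac{2(1-s^2)}sM'^2\Big]+\Big[(1+s)W-\frac1s\Big(Q-\frac{1-s^2}2W^2\Big)\Big].$$
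The first bracket has supremum $s(1-s)/(2(1+s))$. For the second, let $c=\sup(2W-Q)$.

- If $c=0$, then $W=0$ and $Q\ge0$ identically, and the supremum is $0$.
- If $c=\infty$, the supremum is infinite, since the bracket is at least $(1+s)W-Q/s$.
- Otherwise, the infimum of $Q$ at a given value of $W$ is $W^2/c$. Maximising over $W$ gives $s(1+s)^2c/(4-2(1-s^2)c)$ when the denominator is positive, and $\infty$ when it is not.

In every case the total is $\psi_s(c)$. ∎

### V.2 Classification

On $[0,1]$ the function $\psi_s$ is increasing, and direct calculation gives
$$\psi_s(c)-c=\frac{1-s^2}{2-(1-s^2)c}\Big(c^2-2c+\frac s{(1+s)^2}\Big).$$
We have $s/(1+s)^2\le1/4$, with equality at $s=1$. The smaller root of $c^2-2c+1/4$ is $g_\infty=1-\sqrt3/2$. Hence:

- **(a)** If $g_\infty\le c\le1$, then $\psi_s(c)\le c$ for all $s$.
- **(b)** If $c<g_\infty$, then $\psi_s(c)<\psi_s(g_\infty)\le g_\infty$ for all $s$, and $\psi_s(c)>c$ for $s$ slightly below $1$.

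The maximum defining $g_{i+1}$ is attained, since $\psi_s(g_i)\to0$ as $s\to0$. By (b), the $g_i$ increase to a limit $g\le g_\infty$. By continuity, $\psi_s(g)\le g$ for all $s$, so (b) forces $g=g_\infty$. The maximum defining $g_1$ is at $s=\sqrt2-1$ and equals $3/2-\sqrt2$. Note that $2g_1>g_\infty$.

Suppose (4) holds, and let $G_j\le1$ be the part of its sum that comes from the leaves in the subtree of $j$. We claim that $\psi_{s_j}(c_j)\le G_j$ for every $j\ne0$. If link $j$ belongs to a leg, this follows from the definition and monotonicity of the $g_i$. Otherwise the subtree has at least two leaves, so $G_j\ge2g_1>g_\infty$. By induction $c_j\le G_j$, and (a) gives
$$\psi_{s_j}(c_j)\le\psi_{s_j}(G_j)\le G_j.$$
Summing over the children of the root gives $c_0\le1$.

Conversely, give the links of each leg the maximising accuracies, and give all other links accuracy $1$. Since $\psi_1(c)=c$, the load $c_0$ then equals the sum in (4). This proves part 2.

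### V.3 Bounds in terms of $E$

For $c\le1$ we have $s(1+s)^2\le2(1+s^2)\le4-2(1-s^2)c$, and so
$$\psi_s(c)\le c+\frac{1-s}4.$$
If $E\le4$, induction from the leaves shows that each $c_u$ is at most a quarter of the sum of the $q_j$ strictly below $u$. Hence $c_0\le1$.

On a star with $q_j=E/k$, the load is $c_0=Es/(2(1+s))$, where $s=1-E/k$. It tends to $E/4$ as $k\to\infty$, so the threshold is sharp.

Finally, (10) and (11) give
$$v^\top Rv=M_0^2+\sum_{u\neq0}(1-s_u^2)M_u^2,\qquad\sum_jv_j=M_0+\sum_{u\ne0}q_uM_u.$$
Since $q_u^2/(1-s_u^2)\le q_u$ for imperfect links, the Cauchy–Schwarz inequality yields $\mathbf 1\mathbf 1^\top\preceq(1+E)R$. By Lemma C, $\|\sum_jz_j\|^2\le(1+E)\|e\|^2$. Therefore
$$\Big\|e-\sum_jz_j\Big\|^2\le(4+2E)\|e\|^2.$$
The additive constant $\log2-1/2$ in the Taylor loss is positive, so $L(f)\le(4+2E)L_{\rm solo}$. ∎

## VI Proof of Theorem 6

Condition on the permutations. The empirical loss $\hat L(f)$ then has expectation $L_{\hat w}(f)$. Put $Z=\sup_f|\hat L(f)-L_{\hat w}(f)|$.

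Each row uses at most $k+1$ entities, and each entity appears in at most $k+1$ rows. So a row shares an entity with at most $k(k+1)$ others. Greedy colouring splits the rows into at most $(k+1)^2$ groups, each consisting of independent rows. If the groups have sizes $n_i$, symmetrisation within each group gives
$$\mathbb EZ\le\frac{2C}n\sum_i\sqrt{n_i}\le\frac{2C(k+1)}{\sqrt n}.$$
Changing one entity changes $Z$ by at most $(k+1)/n$. By the bounded differences inequality, with probability at least $1-\delta$,
$$Z\le\mathbb EZ+(k+1)\sqrt{\frac{\log(1/\delta)}{2n}}.$$
An empirical minimiser satisfies $L_w(\hat f)-L_w^*\le2Z+2d_{\rm TV}(\hat w,w)$. The first claim now follows from (2).

For the second claim, follow two distinct rows down the tree, revealing one $\sigma_j$ at a time. At each provider the rows occupy distinct entities. By invariance, the indicators that $\sigma_j$ fixes these two entities are distributed as two draws without replacement. They are within $O(1/n)$, in total variation, of independent Bernoulli variables with mean $s_j$.

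Invariance also gives $\Pr[\sigma_j(a)=b]\le1/(n-1)$ for $a\ne b$. So a wrong link returns an entity already used in the same row with probability $O(k/n)$. When this never happens, the pattern consists of the components of the right links.

The joint law of the two patterns is thus within $O(k^2/n)$ of $w\otimes w$. It follows that $\mathbb E(\hat w(\Pi)-w(\Pi))^2=O(k^2/n)$ for each $\Pi$. Taking square roots and summing over the finitely many patterns proves the claim. ∎

## VII Proof of Theorem 7

Let $y,\zeta$ be independent uniform signs, and put $x_0=y+\zeta$ and $x_1=\mu y+\zeta$. A mistake within the class replaces the $\zeta$ in $x_1$ by an independent copy. All variables are centred, so the intercept is zero. Write the model as $f=2(\theta_0x_0+\theta_1x_1)$. The linked normal equations are
$$\begin{pmatrix}2&\mu+s\\ \mu+s&1+\mu^2\end{pmatrix}\theta=\begin{pmatrix}1\\ \mu\end{pmatrix}.$$
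For $\mu=s+\delta$ they give
$$\theta_0=\tfrac12+O(\delta),\qquad\theta_1=\frac{\delta}{2(1-s^2)}+O(\delta^2).$$
Up to an additive constant, the true Taylor loss is
$$\tfrac12(1-\theta_0-\mu\theta_1)^2+\tfrac12(\theta_0+\theta_1)^2.$$
Its solo minimiser is $(1/2,0)$, where its gradient is $(0,(1-\mu)/2)$. Hence
$$L(f)-L_{\rm solo}=\frac{\delta}{4(1+s)}+O(\delta^2),$$
which is positive for small $\delta>0$. ∎
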